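# Multicommodity Flows Over Time without Storage and with a Bounded Number of Visits per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow that may not be stored at intermediate nodes can still pass time by moving in cycles. Groß and Skutella (ESA 2012) gave a fully polynomial time approximation scheme (FPTAS) for maximum multicommodity flows over time without storage. It loses a factor $1+\varepsilon$ in flow value and time horizon, and it does not limit how often a flow particle visits a node. We determine how closely such a limit $r$ can be observed by a deterministic scheme that competes with the best flow obeying it. Let $\nu=(n+m)/\varepsilon$ for a network with $n$ nodes and $m$ arcs. Under the Exponential Time Hypothesis, no scheme with quasi-polynomial running time exceeds the limit by a factor of only $o(\log^2\nu/\log\log\nu)$. This holds for two commodities, and for simple paths ($r=1$) as well as for $r=2^n$. The hard instances use an $\varepsilon$ that is polynomially small in $n$. We match the bound by a quasi-polynomial scheme with factor $O(\log^2\nu/\log\log\nu)$. In polynomial time we obtain the factor $O(\nu^\delta)$ for every fixed $\delta>0$.

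## 1 Introduction

Flows over time describe routing problems in which travel takes time and flow rates may change. In many of them, a junction has no room for waiting flow. An optimal solution may then keep flow circling until its way is clear. A planner will usually want to limit this behavior, and we study what such a limit does to the approximability of the problem. For an introduction to flows over time we refer to [16].

**Results from the literature.** For one commodity, Ford and Fulkerson [7] compute a maximum flow over time that uses neither storage nor cycles. For several commodities, Hall, Hippler and Skutella [12] prove NP-hardness, which is strong if both storage and non-simple paths are forbidden. Fleischer and Skutella [6] approximate the minimum time horizon within $1+\varepsilon$ if storage is allowed, and within $2+\varepsilon$ on simple paths without storage. Forbidding storage can indeed cost a factor arbitrarily close to 2 [11].

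Groß and Skutella [10] obtain an FPTAS without storage by allowing arbitrary arc sequences and relaxing both the time horizon and the flow value. They leave the case of simple paths open.

Our work is also related to the min-max path problem, where a path must be short with respect to many length functions at once. Kasperski and Zieliński [14] prove an almost logarithmic hardness of approximation. Carlson, Makarychev and Mosenzon [5] raise it to $\tilde\Omega(\log^2 n)$, where the tilde hides powers of $\log\log n$. Li, Xu and Zhang [15] give a quasi-polynomial $O(\log n\log k)$-approximation for $k$ length functions. Bamas, Li and Rohwedder [3] give a general framework which also yields the factor $O(n^\delta\log k)$ in polynomial time. Similar lower bounds are known for group and directed Steiner trees [13, 9].

**Contribution of this paper.** Following [1], call an arc sequence *$r$-simple* if it visits no node more than $r$ times. The case $r=1$ is the one left open in [10], and $r=\infty$ is the one solved there. We ask for the guarantee of [10] relative to the best flow on $r$-simple sequences, and we allow the algorithm to use $\rho r$-simple sequences. With $\nu=(n+m)/\varepsilon$, our results for deterministic algorithms are as follows.

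| Factor $\rho$ | Time in input size and $1/\varepsilon$ | Result |
|---|---|---|
| any constant | polynomial | impossible unless P = NP |
| $(\log\nu)^{2-\delta}$ | quasi-polynomial | impossible unless NP has quasi-polynomial algorithms |
| $o(\log^2\nu/\log\log\nu)$ | quasi-polynomial | impossible under the Exponential Time Hypothesis |
| $O(\log^2\nu/\log\log\nu)$ | quasi-polynomial | achieved |
| $O(\nu^\delta)$ | polynomial | achieved |

Here $\delta\in(0,1)$ is any constant. The lower bounds need only two commodities, which is the minimum by [7]. They hold for small and for exponentially large $r$ alike. They use a polynomially small $\varepsilon$ and make no statement about fixed $\varepsilon$. The algorithms accept any number of commodities and any $r$ given in binary.

In Section 2 we prove a gap theorem for a colored path problem, a special case of the min-max path problem. The recursive substitution used there goes back to [14], and nearly quadratic logarithmic gaps appear in [13, 5]. We need the exact order of the gap, which we get from a small explicit family of sign patterns. In Section 3 we turn colors into nodes and use two commodities to force the flow along the intended paths. Section 4 contains the algorithms. They combine a compression of long sequences, inspired by the nice sequences of [10], with the tree relaxations of [15, 3].

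All logarithms are to base 2.

## 2 The Minimum Load Path Problem

**Definition 1.** *A colored graph is an acyclic directed graph $D$ with an origin $o$, a destination $d$ and a color on each arc. Every node lies on an $o$-$d$-path, and every arc leaving $o$ has a color that no other arc has. The load of an $o$-$d$-path is the largest number of its arcs that share a color. The minimum load of an $o$-$d$-path is denoted by $\operatorname{load}(D)$.*

We reduce from satisfiability of CNF formulas with at most three variables per clause. A formula is *$\eta$-unsatisfiable* if every assignment violates at least an $\eta$-fraction of its clauses. By the PCP theorem [2], there is a constant $\eta\in(0,1)$ for which it is NP-hard to distinguish satisfiable from $\eta$-unsatisfiable formulas.

Fix a formula with $M\ge2$ clauses, an integer $1\le H\le M$, and a power of two $B$ with $1\le B\le\min\{H,\log M\}$. Truth values are written as $\pm1$.

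**Labelings and words.** An *item* is a clause or a variable of the formula. The labels of a variable are $\pm1$. The labels of a clause are the assignments to its variables that satisfy it. Let $\Lambda$ be the set of all pairs consisting of an item and one of its labels, so $|\Lambda|\le14M$.

A *labeling* $\lambda\subseteq\Lambda$ contains exactly one pair for each item. For a clause $C$ and a variable $x$ of $C$, its *defect* is
$$d_\lambda(C,x):=\tfrac12\big(\lambda(x)-\lambda(C)(x)\big)\in\{-1,0,1\}.$$
A *word* is a list $w=(w_1,\dots,w_h)$ of elements of $\Lambda$ with $0\le h\le2H$.

**Seeds.** Let $\mathbb F$ be the field whose size $q$ is the power of two with $M^7<q\le2M^7$, and regard $\Lambda$ as a subset of $\mathbb F$. Fix a map from $\mathbb F$ onto $\{1,\dots,B\}\times\{\pm1\}$ whose preimages all have the same size. A *seed* $z=(C,x,\xi,\psi,g)$ consists of

- a clause $C$ and a variable $x$ of $C$,
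- an element $\xi\in\mathbb F$ and a polynomial $\psi$ of degree at most 3 over $\mathbb F$,
- a vector $g\in\{\pm1\}^B$.

There are at most $3Mq^52^B=M^{O(1)}$ seeds. For a word $w$, let $(j_w,\sigma_w)$ be the image of $\psi(w_1+w_2\xi+\dots+w_h\xi^{h-1})$ under the fixed map. With $s:=g_{j_w}\sigma_w$, define
$$Q_z(w):=\{(x,s)\}\cup\{(C,\alpha)\in\Lambda\mid\alpha(x)=-s\}.$$
Every labeling $\lambda$ satisfies
$$|\lambda\cap Q_z(w)|=\frac{1+s\lambda(x)}2+\frac{1-s\lambda(C)(x)}2=1+g_{j_w}\sigma_w\,d_\lambda(C,x).\tag{1}$$

The next lemma shows that a single seed can exploit the defects of many different labelings. Its proof uses the fourth moment method [4].

**Lemma 1.** *Let the formula be $\eta$-unsatisfiable. Let $X$ be a set of $R$ words of a common length less than $2H$, where $1\le R\le M^3$, and let a labeling $\lambda_w$ be given for each $w\in X$. Then some seed $z$ satisfies*
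$$\sum_{w\in X}|\lambda_w\cap Q_z(w)|\ \ge\ R+\frac\eta6\min\{R,\sqrt{RB}\}.$$

*Proof.* The variable labels of any labeling violate at least $\eta M$ clauses, and each of these clauses has a variable with nonzero defect. There are at most $3M$ pairs $(C,x)$. Hence we can choose one such that $d_w:=d_{\lambda_w}(C,x)$ is nonzero for $R'\ge\eta R/3$ words $w\in X$.

The polynomials $w_1+w_2\xi+\dots$ of two distinct words in $X$ agree at fewer than $2M$ points $\xi$. Since $\binom R2\cdot2M<q$, we can choose $\xi$ such that the words in $X$ have pairwise distinct values.

Choose $\psi$ uniformly at random. By polynomial interpolation, the pairs $(j_w,\sigma_w)$, $w\in X$, are uniformly distributed and 4-wise independent. For $j=1,\dots,B$ let
$$Y_j:=\sum_{w\in X:\ j_w=j}\sigma_wd_w .$$
Each of the $R'$ words contributes $+1$ and $-1$ to $Y_j$ with probability $1/(2B)$ each. With $y:=R'/B$, this gives $\mathbb E Y_j^2=y$ and $\mathbb EY_j^4\le y+3y^2$. Hölder's inequality $\mathbb EY_j^2\le(\mathbb E|Y_j|)^{2/3}(\mathbb EY_j^4)^{1/3}$ yields
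$$\mathbb E|Y_j|\ge\frac y{\sqrt{1+3y}}\ge\frac12\min\{y,\sqrt y\}.$$
Thus some $\psi$ satisfies
$$\sum_j|Y_j|\ge\frac12\min\{R',\sqrt{R'B}\}\ge\frac\eta6\min\{R,\sqrt{RB}\}.$$
Choose $g$ with $g_jY_j=|Y_j|$ for all $j$. By (1), the sum in the lemma equals $R+\sum_j|Y_j|$. ∎

**Constructing the graph.** There is one color for each list $\mathbf z=(z_1,\dots,z_{2H})$ of seeds. This color *owns* a word $(w_1,\dots,w_h)$ if $w_j\in Q_{z_j}(w_1,\dots,w_{j-1})$ for all $j\le h$. For words of length $h$, ownership depends only on $z_1,\dots,z_h$.

We define a graph $D(w)$ for every word $w$.

- If $w$ has length $2H$, then $D(w)$ is a path. Its first arc has a new color that is used nowhere else. It continues with one arc of color $\mathbf z$ for each $\mathbf z$ that owns $w$.
- Otherwise, we form for each item the parallel composition of the graphs $D(wp)$, where $p\in\Lambda$ ranges over the pairs of that item. Then $D(w)$ is the series composition of these graphs.

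Let $D$ be the graph of the empty word. It is a colored graph and can be built in time $M^{O(H)}$. A path through $D(w)$, for $w$ of length less than $2H$, selects a labeling $\lambda_w$ and traverses $D(wp)$ exactly for $p\in\lambda_w$. Conversely, every choice of labelings defines a path. We say that a path *meets* $w$ if it traverses $D(w)$.

**Lemma 2.** *If the formula is satisfiable, then $\operatorname{load}(D)=1$. If it is $\eta$-unsatisfiable, then $\operatorname{load}(D)>(\eta/18)^2BH^2$.*

*Proof.* A satisfying assignment gives a labeling whose defects are all zero. Use it at every word. By (1) and induction on $h$, each color $\mathbf z$ owns exactly one word of length $h$ that the resulting path meets. So the path has load 1.

Now let the formula be $\eta$-unsatisfiable, fix any $o$-$d$-path, and put $\kappa:=\eta/6$. We choose $z_1,z_2,\dots$ in turn. Let $R_h$ be the number of words of length $h$ that are both met and owned, or $M^3$ if that is smaller. Then $R_0=1$. Applying Lemma 1 to $R_h$ such words gives a seed $z_{h+1}$ with
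$$R_{h+1}\ge\min\Big\{M^3,\ R_h+\kappa\min\{R_h,\sqrt{R_hB}\}\Big\}.$$
The path has at least $R_{2H}$ arcs of color $\mathbf z$. If $R_{2H}=M^3$ we are done, since $M^3\ge BH^2$.

Otherwise the integers $R_h$ increase strictly, so $R_h>B$ for $h\ge H$. For $H\le h<2H$ we obtain
$$R_{h+1}\ge R_h+\kappa\sqrt{R_hB}\ge\Big(\sqrt{R_h}+\frac\kappa3\sqrt B\Big)^2 .$$
Hence $\sqrt{R_{2H}}>\kappa H\sqrt B/3$. ∎

We summarize the result of this section, with $\gamma:=(\eta/18)^2$.

**Theorem 1.** *Given a formula with $M\ge2$ clauses, an integer $1\le H\le M$ and a power of two $1\le B\le\min\{H,\log M\}$, one can construct a series-parallel colored graph $D$ in time $M^{O(H)}$ with the following properties. If the formula is satisfiable, then $\operatorname{load}(D)=1$. If it is $\eta$-unsatisfiable, then $\operatorname{load}(D)>\gamma BH^2$.*

## 3 The Maximum $r$-Simple Flow over Time Problem

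### 3.1 Preliminaries

An instance consists of a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, rational capacities $u_a\ge0$, transit times $\tau_a\in\mathbb N_0$, source-sink pairs $(s_i,t_i)$ with $s_i\ne t_i$, and positive integers $T$ and $r$. Loops are allowed, and numbers are encoded in binary. As in [10], sources have no incoming arcs and sinks have no outgoing arcs.

A *sequence* $S=(a_1,\dots,a_g)$ consists of arcs $a_j=(v_j,v_{j+1})$. It is *$r$-simple* if no node occurs more than $r$ times among $v_1,\dots,v_{g+1}$. We write $\tau_S$ for its total transit time and $\tau_{S,j}:=\tau_{a_1}+\dots+\tau_{a_{j-1}}$.

A *flow over time without storage* with time horizon $T'$ assigns integrable inflow rates $f_{i,S}\ge0$ to finitely many $s_i$-$t_i$-sequences $S$. Each $f_{i,S}$ vanishes outside $[0,T'-\tau_S)$, and
$$\sum_{i,S}\ \sum_{j:\,a_j=a}f_{i,S}(\theta-\tau_{S,j})\le u_a\qquad\text{for all }a\in A\text{ and almost all }\theta .$$
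The *value* of the flow is $\sum_{i,S}\int f_{i,S}$. The flow is *$r$-simple* if all its sequences are. We write $OPT_r(T')$ for the supremum of the values of such flows.

**Definition 2.** *Let $\rho\ge1$ be a function of $\nu:=(n+m)/\varepsilon$. A $\rho$-relaxed scheme is a deterministic algorithm that receives an instance and a rational $\varepsilon\in(0,1]$. It returns a $\rho r$-simple flow with time horizon $(1+\varepsilon)T$ and value at least $OPT_r(T)/(1+\varepsilon)$, together with the value of this flow.*

Let $N$ be the input size divided by $\varepsilon$. The scheme is *polynomial* if it runs in time $N^{O(1)}$, and *quasi-polynomial* if it runs in time $2^{(\log N)^{O(1)}}$. Our algorithms write a repeated closed subsequence only once, with its multiplicity. The lower bounds do not depend on how the flow is represented.

### 3.2 From Colors to Nodes

Let $D$ be a colored graph with $\ell$ arcs. We route all arcs of one color through a common node, called a *hub*. Flow could then enter a hub along one arc of $D$ and leave it along another. To prevent this, we put a *gate* on each exit, which other flow occupies except during a short interval. The timing of the gates also forces flow to circle at each hub.

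Number the nodes and arcs of $D$ together by distinct integers $\pi(\cdot)\in\{0,\dots,2\ell\}$, with $\pi(o)=0$ and $\pi(v)<\pi(e)<\pi(w)$ for every arc $e=(v,w)$. Define
$$U:=3r\ell,\qquad\theta_e:=U\pi(e),\qquad T:=U\pi(d)+r\le7r\ell^2 .$$

The network contains the nodes of $D$, terminals $s_1,t_1,s_2,t_2$, a hub $h_c$ for every color $c$ that occurs in $D$, and nodes $e^0,e^1,e^2,e^3$ for every arc $e$ of $D$. Each hub has a loop with transit time 2 and capacity $r$. All other capacities are 1. There are arcs $(s_1,o)$ and $(d,t_1)$ with transit time 0.

For each arc $e=(v,w)$ of color $c$, we add the arcs of the following four paths. The labels are transit times, and an arc that appears in several paths is created only once.
$$v\xrightarrow{\ \theta_e-U\pi(v)-2(r-1)\ }h_c\xrightarrow{\,0\,}e^0\xrightarrow{\,0\,}e^1\xrightarrow{\,0\,}e^2\xrightarrow{\ U\pi(w)-\theta_e\ }w$$
$$s_2\xrightarrow{\,0\,}e^0\xrightarrow{\,0\,}e^1\xrightarrow{\ T-\theta_e\ }t_2$$
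$$s_1\xrightarrow{\ \theta_e+r\ }e^1\xrightarrow{\,0\,}e^2\xrightarrow{\,0\,}e^3\xrightarrow{\,0\,}t_1$$
$$s_2\xrightarrow{\,0\,}e^2\xrightarrow{\,0\,}e^3\xrightarrow{\ T-\theta_e-r\ }t_2$$

All transit times are nonnegative. The first path is the *main path* of $e$, and its part from $e^0$ to $e^2$ is the *gate* of $e$. The other three are the *blocking paths* of $e$. The graph has $n+m=O(\ell)$ and does not depend on $r$. Put
$$F:=\sum_e(T+\theta_e).$$
Since $\theta_e\le T-r$, we have $F+r\le2\ell T$.

### 3.3 Bounding the Flow Value

**Lemma 3.** *If $\operatorname{load}(D)=1$, then $OPT_r(T)\ge F+r$.*

*Proof.* Send flow at rate 1 into every blocking path $P$ during $[0,T-\tau_P)$. The blocking paths of $e$ carry $\theta_e$, $T-\theta_e-r$ and $\theta_e+r$ units, which gives $F$ units overall. The only arc shared by two blocking paths is $(e^2,e^3)$. One of them uses it before time $\theta_e+r$ and the other from then on. Both arcs of the gate of $e$ remain free during $[\theta_e,\theta_e+r)$.

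Take an $o$-$d$-path of load 1. Concatenate the main paths of its arcs, insert $r-1$ loops at each hub, and add $(s_1,o)$ and $(d,t_1)$. This sequence is $r$-simple and has transit time $T-r$. Send flow into it at rate 1 during $[0,r)$. This flow passes each gate while the gate is free, and it enters each loop at a total rate of at most $r-1$. ∎

**Lemma 4.** *Let $\rho\ge1$ and $\zeta\ge0$. If $\operatorname{load}(D)>2\rho$, then $OPT_{\rho r}(T+\zeta)\le F+3\ell\zeta$.*

*Proof.* For every arc $e$ of $D$ we *mark*

- $(e^0,e^1)$ during $[0,\theta_e+\zeta)$,
- $(e^1,e^2)$ during $[\theta_e+r,T+\zeta)$,
- $(e^2,e^3)$ during $[0,\theta_e+r+\zeta)$.

These arcs have capacity 1, and the intervals have total length $F+3\ell\zeta$. Consider a particle that starts at a nonnegative time, follows a $\rho r$-simple $s_i$-$t_i$-sequence $S$, and arrives before time $T+\zeta$. It suffices to show that it enters some arc while that arc is marked. Assume that it does not.

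*Commodity 2.* The sequence cannot contain $s_1$. So it ends with $e^0,e^1,t_2$ or with $e^2,e^3,t_2$ for some $e$. In the first case, the particle enters $(e^0,e^1)$ before time $\theta_e+\zeta$. In the second case, it enters $(e^2,e^3)$ before time $\theta_e+r+\zeta$. Both contradict the assumption.

*Commodity 1.* The sequence contains neither $s_2$ nor $t_2$. If it begins with $(s_1,e^1)$, then the particle enters $(e^1,e^2)$ at time $\theta_e+r$ or later, when that arc is marked. If it contains $(e^2,e^3)$, then the preceding arc is $(e^1,e^2)$. These two arcs are entered at the same time, and one of them is marked at that time.

Hence $S$ begins with $(s_1,o)$ and ends with $(d,t_1)$. In between, it consists of *pieces* of the following form: the first arc of the main path of some arc $e$, then $j\ge0$ loops, then the remainder of the main path of some arc $f$ of the same color. By our assumption, the gate of $f$ is passed during $[\theta_f,\theta_f+r)$. So the head $w$ of $f$ is reached during $[U\pi(w),U\pi(w)+r)$.

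In the first piece we have $f=e$, because $e$ leaves $o$ and has a color of its own. In every later piece, the particle reaches the hub during $[\theta_e-2r+2,\ \theta_e-r+2)$. This excludes $\pi(f)<\pi(e)$, since then $\theta_f+r\le\theta_e-U+r\le\theta_e-2r$. Moreover, the particle leaves the hub before time $\theta_e-r+2+2j$, but not before $\theta_f$. The number of visits to the hub in this piece therefore satisfies
$$j+1>\frac{\theta_f-\theta_e+r}2.\tag{2}$$
If $\pi(f)>\pi(e)$, the right-hand side exceeds $U/2>r\ell>\rho r$, where we use $\ell\ge\operatorname{load}(D)>2\rho$. This is impossible, so $f=e$.

The pieces thus follow an $o$-$d$-path of $D$. Some color occurs on this path more than $2\rho\ge2$ times, so it is not the color of the first arc. By (2), each occurrence causes more than $r/2$ visits to its hub. In total these are more than $\rho r$ visits, a contradiction. ∎

### 3.4 The Lower Bound

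**Lemma 5.** *For $\varepsilon:=1/(42\ell^3)$, the value returned by a $\rho$-relaxed scheme distinguishes $\operatorname{load}(D)=1$ from $\operatorname{load}(D)>2\rho(\nu)$.*

*Proof.* We have $\varepsilon\ell T\le r/6$. In the first case, Lemma 3 shows that the value is at least
$$\frac{F+r}{1+\varepsilon}\ge F+r-2\varepsilon\ell T\ge F+\frac{2r}3 .$$
In the second case, Lemma 4 with $\zeta=\varepsilon T$ bounds the value by $F+r/2$. ∎

We can now prove our main result.

**Theorem 2.** *Let $r(n)\ge1$ be any integer function computable in time polynomial in $n$, for example $r(n)=1$ or $r(n)=2^n$. The following statements hold even for schemes that only accept instances with two commodities and $r=r(n)$.*

*(a) If there is a polynomial $\rho$-relaxed scheme with constant $\rho$, then P = NP.*

*(b) If there is a quasi-polynomial $(\log\nu)^{2-\delta}$-relaxed scheme for some $\delta\in(0,1)$, then every problem in NP can be solved in quasi-polynomial time.*

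*(c) If there is a quasi-polynomial $o(\log^2\nu/\log\log\nu)$-relaxed scheme, then for every $\delta>0$, every problem in NP can be solved in time $2^{O(N^\delta)}$ on inputs of length $N$. In particular, the Exponential Time Hypothesis fails.*

*Proof.* Apply Theorem 1 to a formula with $M$ clauses, and then apply Lemma 5. The flow instance is built in time $M^{O(H)}$, and $M\le\nu\le M^{cH}$ for a constant $c\ge1$. The scheme distinguishes satisfiable from $\eta$-unsatisfiable formulas whenever
$$2\rho(\nu)\le\gamma BH^2.\tag{3}$$
We may assume that $M$ is large.

(a) Take $B=1$ and a constant $H$ that satisfies (3). The total running time is polynomial.

(b) Take $B=1$ and $H=\lceil(\log M)^{2/\delta}\rceil$. Then
$$\rho(\nu)\le(cH\log M)^{2-\delta}\le c^2H^2(\log M)^{-\delta},$$
which gives (3). The total running time is quasi-polynomial in $M$.

(c) Fix $\alpha\in(0,1)$. Take $H=\lceil M^\alpha\rceil$, and let $B$ be the largest power of two not exceeding $\log M$. The function $\log^2\nu/\log\log\nu$ is eventually increasing, so
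$$\frac{\log^2\nu}{\log\log\nu}\le\frac{(cH\log M)^2}{\alpha\log M}\le\frac{2c^2}\alpha BH^2 .$$
Hence $\rho(\nu)=o(BH^2)$, which gives (3). The total running time is $2^{(M^\alpha\log M)^{O(1)}}$, where the hidden constant does not depend on $\alpha$. Since $M=N^{O(1)}$ and $\alpha$ is arbitrary, the claim follows. ∎

For $r=1$, these instances have unit capacities and polynomially bounded transit times.

## 4 A Matching Approximation Scheme

We now show that Theorem 2(c) is tight. Delete all arcs of capacity zero. If no commodity has a source-sink path with transit time less than $T$, the zero flow is optimal. So assume $OPT_r(T)>0$, and define
$$K:=\lceil20/\varepsilon\rceil,\qquad\Delta:=T/K^2,\qquad L:=K^2(n+m)^2,\qquad\Delta':=\Delta/L .$$

### 4.1 LP-Formulation

An $r$-simple sequence can have exponentially many arcs. We replace it by a description with at most $L=O(\nu^2)$ steps, a bound that does not depend on $r$.

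Let $\mathcal M$ be the set of all integers $c\,2^j\le r$ with $c\in\{1,\dots,2K^2\}$ and $j\in\mathbb N_0$. This set has polynomial size. Rounding an integer $\mu\in[1,r]$ down to $\mathcal M$ decreases it by at most $\mu/K^2$.

**Definition 3.** *A step is a pair $(a,\mu)\in A\times\mathcal M$. Its nominal duration is $\lfloor\mu\tau_a/\Delta'\rfloor\Delta'$. A block is one of the following:*

- *a single step $(a,1)$, which stands for the arc $a$;*
- *a list $(a_1,\mu),\dots,(a_g,\mu)$ of total nominal duration at most $\Delta$, where $(a_1,\dots,a_g)$ is a closed sequence. It stands for $\mu$ passes of this sequence.*

*A plan consists of a start time $\sigma\in\Delta'\mathbb N_0$ and a list of blocks, with at most $L$ steps in total, that stands for an $s_i$-$t_i$-sequence for some $i$. The nominal time of a step is $\sigma$ plus the nominal durations of all earlier steps. We require that $\sigma$ plus the nominal durations of all steps is less than $T$.*

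A plan is called $r$-simple if its sequence is. Let a particle follow the sequence of a plan from time $\sigma$ on. At each boundary between blocks, its actual time exceeds the nominal time by an amount in $[0,L\Delta']=[0,\Delta]$. In particular, it arrives before time $T+\Delta$. Closed blocks have nominal duration at most $\Delta$, so we also get the following.

**Observation 1.** *The $\mu$ traversals of $a$ that belong to a step $(a,\mu)$ with nominal time $\theta$ all begin during $[\theta-\Delta,\theta+2\Delta]$.*

**Lemma 6.** *Consider a particle that follows an $r$-simple $s_i$-$t_i$-sequence $S$ from a time in $[0,T-\tau_S)$ on. There is an $r$-simple plan whose arc traversals can be mapped injectively to traversals of the same arcs by the particle. Under this map, the nominal time of each traversal differs by at most $5\Delta$ from the time at which the particle enters the arc.*

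*Proof.* For $l=0,\dots,K^2-1$, consider the arcs that the particle enters during $[l\Delta,(l+1)\Delta)$, if there are any. Keep the last one as a single step. The others form a sequence $Q$ with $\tau_Q<\Delta$.

Cut $Q$ at the first occurrence of each node. From each of the at most $n$ parts, delete closed subsequences until a path remains. Together these paths form a sequence $Q_0$ with fewer than $n^2$ arcs, which has the same ends and the same node set as $Q$.

The deleted arcs form an integral circulation. It decomposes into at most $m$ simple cycles with integral multiplicities, each at most $r$. Insert every cycle, with its multiplicity, at one of its nodes on $Q_0$. The result is a rearrangement of $Q$, so all its arcs are still entered during $[l\Delta,(l+1)\Delta)$. It is described by single arcs and closed blocks. Including the last arc, it has at most $n^2+nm+1\le(n+m)^2$ steps.

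After doing this for all $l$, round the multiplicities down to $\mathcal M$ and the start time down to a multiple of $\Delta'$. This only deletes traversals, and it moves the remaining ones earlier by at most $T/K^2+\Delta'\le2\Delta$. We obtain an $r$-simple plan. The rearrangement, the rounding and Observation 1 cause deviations of at most $\Delta$, $2\Delta$ and $2\Delta$, respectively. ∎

For a plan $P$, let $\#(a,l,P)$ be the sum of the multiplicities of its steps on $a$ with nominal time in $[l\Delta,(l+K+4)\Delta)$. The *plan LP* is
$$\begin{aligned}\max\ &\ |x|:=\sum_Px_P\\ \text{s.t. }&\sum_P\#(a,l,P)\,x_P\le(K+14)\Delta u_a&&\text{for all }a\in A,\ l=0,\dots,K^2-1,\\&\ x_P\ge0&&\text{for all plans }P.\end{aligned}$$
Let $LP_r$ be its optimum when only $r$-simple plans may be used. The second part of the next lemma uses the smoothing idea of [6, 10].

**Lemma 7.** *We have $LP_r\ge OPT_r(T)$. Conversely, every feasible solution $x$ of the plan LP yields a flow on the sequences of the plans in its support, with value $\frac K{K+14}|x|$ and time horizon $(1+2/K)T$.*

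*Proof.* Take an $r$-simple flow with time horizon $T$. Assign each particle to its plan from Lemma 6. For each sequence, this assignment can be taken piecewise constant in the start time. Let $x_P$ be the amount of flow assigned to $P$. The traversals counted in constraint $(a,l)$ correspond to distinct traversals of $a$ during an interval of length $(K+14)\Delta$. So $x$ is feasible, and it has the same value as the flow.

Conversely, let $x$ be feasible. For every plan $P$ with start time $\sigma$, send flow into its sequence at rate $x_P/((K+14)\Delta)$ during $[\sigma,\sigma+K\Delta)$. The value is as claimed, and all flow arrives before time $T+(K+1)\Delta\le(1+2/K)T$.

By Observation 1, a step contributes to the inflow of $a$ at time $\theta$ only if its nominal time lies in $(\theta-(K+2)\Delta,\theta+\Delta]$. If there are such steps, they are all counted in the constraint $(a,l)$ with $l=\max\{0,\lfloor\theta/\Delta\rfloor-K-2\}$. Hence the inflow rate is at most $u_a$. ∎

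### 4.2 Finding Cheap Paths of Small Weight

To solve the plan LP, we need cheap plans with few visits to each node. The next lemma is a deterministic version, with explicit parameters, of the method of [15, 3].

Consider a graph with layers $0,\dots,b^H$, where $b\ge2$ and $H\ge1$. Every arc leads from one layer to the next, and the first and last layers are single nodes. Let $N$ be the total number of nodes and arcs. Each arc has a nonnegative cost, one of $n$ colors, and a weight in $[0,1]$. A *path* runs from the first to the last layer, and we assume that all paths have positive cost. A path is *light* if each color has total weight at most 1 on it.

**Lemma 8.** *Suppose that there is a light path of cost $c^*$. Then one can find a path of cost at most $(1+1/K)c^*$ on which each color has weight at most $2\beta H\log(4nK)$. Up to factors polynomial in the encoding length, this takes time $N^{O(bH)}$ for $\beta=1$ and time $N^{O(H)}$ for $\beta=b$.*

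*Proof.* A *task* of height 0 is an arc. A task of height $h\ge1$ is a pair $(p,p')$ of nodes whose layers are $b^h$ apart. An *option* for it is a chain of $b$ tasks of height $h-1$ that leads from $p$ to $p'$.

*The relaxation for $\beta=1$.* Starting from the task of height $H$, build a tree in which the children of a task are its options and the children of an option are its tasks. This tree has size $N^{O(bH)}$. Introduce a variable $y_X\ge0$ for every tree node $X$, with the following constraints.

1. The root has value 1.
2. The value of a task of positive height is the sum of the values of its options. Each task of an option has the value of that option.
3. For every tree node $X$ and every color, the sum of weight times value, over the arcs of this color in the subtree of $X$, is at most $y_X$.

Minimize the sum of cost times value over all arcs in the tree. A light path gives a feasible 0/1 solution, so the optimum $\bar c$ is at most $c^*$.

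Delete all tree nodes of value 0. Generate a random path from the root downwards, letting each task that is reached choose an option independently, with probability proportional to the value of the option. The expected cost is $\bar c$, so $\bar c>0$. Let $e_{X,c}$ be the expected weight of color $c$ generated in the subtree of $X$, given that $X$ is reached. The third constraint gives $e_{X,c}\le1$.

*The relaxation for $\beta=b$.* Leave the options out of the tree. The children of a task $(p,p')$ are now all tasks that span one of the $b$ equal parts of its range of layers. Replace the second constraint by the requirement that their values form a $p$-$p'$-flow whose value is that of $(p,p')$. This LP has size $N^{O(H)}$.

After solving it, decompose each of these flows into at most $N^2$ chains. Use the chains as options, with probabilities proportional to their flow values, and give each option its own copies of the subtrees of its tasks. The size remains $N^{O(H)}$. Each child $X'$ of a task $X$ is selected with probability $y_{X'}/y_X$. So the expected cost is again the LP optimum $\bar c\le c^*$. We have $e_{X,c}\le1$ for tasks, and hence $e_{X,c}\le b$ for options.

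*Rounding.* In both cases $e_{X,c}\le\beta$ for all $X$. Let $\alpha_h:=1/(\beta(2H-h))$. Let $\varphi_{X,c}$ be the expectation, given that $X$ is reached, of $\prod(1+\alpha_0\omega)$. Here $\omega$ ranges over the weights of the arcs of color $c$ generated in the subtree of $X$. We claim that tasks of height $h$ satisfy
$$\varphi_{X,c}\le1+\alpha_he_{X,c}.$$
This is clear for $h=0$. For an option $X$ whose tasks have height $h<H$, independence gives
$$\varphi_{X,c}\le\exp(\alpha_he_{X,c})\le\frac1{1-\alpha_he_{X,c}}\le1+\frac{\alpha_he_{X,c}}{1-\alpha_h\beta}=1+\alpha_{h+1}e_{X,c}.$$
Averaging over the options of a task proves the claim.

Let $\Phi$ be the sum, over all colors, of the above product for the whole path. By the claim, $\mathbb E\Phi\le2n$. Thus
$$\frac{\text{cost}}{\bar c}+\frac\Phi{2nK}$$
has expectation at most $1+1/K$. Its conditional expectations can be computed bottom-up by sums and products. By fixing the options one at a time from the root downwards, we find a path for which this quantity is at most $1+1/K$.

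This path has the required cost, and it satisfies $\Phi\le4nK$. Since $1+\alpha_0\omega\ge2^{\alpha_0\omega}$, each color has weight at most $\log(4nK)/\alpha_0=2\beta H\log(4nK)$. ∎

### 4.3 Solving the Plan LP

**Lemma 9.** *Let $b^H\ge L+2$ be polynomially bounded in $\nu$, let $\beta\in\{1,b\}$, and put $\rho:=2\beta H\log(4nK)$. With polynomially many calls to Lemma 8 on graphs of polynomial size, one can compute a feasible solution of the plan LP that uses only $\rho r$-simple plans and has value at least $(1-3/K)LP_r$.*

*Proof.* Scale the $R=mK^2$ constraints so that they read $\sum_PA_{j,P}x_P\le1$. For positive prices $p_1,\dots,p_R$, the *cost* of a plan $P$ is $\sum_jp_jA_{j,P}>0$. Averaging over an optimal solution for $LP_r$ shows that some $r$-simple plan has cost at most $\sum_jp_j/LP_r$.

Plans correspond to paths in a layered graph of polynomial size. A node of this graph records the commodity, the current node of $G$ and the nominal time. Inside a closed block, it also records the first node of the block, its multiplicity and its nominal duration so far. The first arc of a path chooses the commodity and the start time. Up to $L$ further arcs perform steps. Once the sink is reached, padding arcs lead to the last layer.

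A step $((v,w),\mu)$ gets color $w$, weight $\mu/r$, and its contribution to the cost of the plan. This contribution depends only on the step and its nominal time. All other arcs have weight and cost 0. The light paths are exactly the $r$-simple plans. Hence Lemma 8 finds a $\rho r$-simple plan of cost at most $(1+1/K)\sum_jp_j/LP_r$.

We now apply the method of Garg and Könemann [8]. Start with $x=0$ and $p_j=1$ for all $j$. In each round, find a plan $P$ as above, increase $x_P$ by $t:=1/\max_jA_{j,P}$, and multiply every $p_j$ by $1+tA_{j,P}/K$. Stop as soon as
$$\Gamma:=\max_j\sum_PA_{j,P}x_P\ \ge\ K^2\lceil\log R\rceil .$$
Every round raises the left-hand side of some constraint by 1, so there are at most $RK^2\lceil\log R\rceil$ rounds.

A round multiplies $\sum_jp_j$ by at most $1+t(1+1/K)/(K\cdot LP_r)$. Moreover, $1+s/K\ge(1+1/K)^s$ for $s\in[0,1]$. At the end we therefore have
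$$(1+1/K)^\Gamma\le\sum_jp_j\le R\exp\Big(\frac{(1+1/K)\,|x|}{K\cdot LP_r}\Big).$$
Take natural logarithms and multiply by $K/\Gamma$. Using $K\ln(1+1/K)\ge1-1/(2K)$ and $K\ln R/\Gamma\le1/K$, we obtain
$$\frac{|x|}\Gamma\ge\frac{1-3/(2K)}{1+1/K}\,LP_r\ge(1-3/K)\,LP_r .$$
So $x/\Gamma$ is the desired solution. ∎

**Theorem 3.** *For any number of commodities and any $r$ given in binary, there is a quasi-polynomial $O(\log^2\nu/\log\log\nu)$-relaxed scheme. For every fixed $\delta>0$, there is also a polynomial $O(\nu^\delta)$-relaxed scheme.*

*Proof.* Lemmas 7 and 9 give a $\rho r$-simple flow with time horizon $(1+2/K)T\le(1+\varepsilon)T$. Its value is at least
$$\frac{K-3}{K+14}\,OPT_r(T)\ge\frac{OPT_r(T)}{1+\varepsilon}.$$
We have $L=O(\nu^2)$ and $\log(4nK)=O(\log\nu)$.

For the first scheme, take $\beta=1$, $b=\lceil\log\nu\rceil$ and $H=\lceil\log(L+2)/\log b\rceil$. Then $H=O(\log\nu/\log\log\nu)$, which gives the claimed $\rho$. The exponent in Lemma 8 is $O(\log^2\nu)$.

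For the second scheme, take $H=\lceil3/\delta\rceil$ and $\beta=b=\lceil(L+2)^{1/H}\rceil$. Then $\rho=O(\nu^{2\delta/3}\log\nu)=O(\nu^\delta)$, and the exponent in Lemma 8 is constant. ∎

**Conclusion.** Under the Exponential Time Hypothesis, $\log^2\nu/\log\log\nu$ is the exact order of the factor by which a quasi-polynomial scheme must exceed a bound on the number of visits. This paper leaves two questions unanswered. The first is whether the same factor can be reached in polynomial time. The second is how small the factor can be for fixed $\varepsilon$, where our reduction does not apply.
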